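# Optimal Compression of Currents and Varifolds under Diffeomorphic Deformation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constant factors, how many Dirac masses are needed in the worst case to represent the current or varifold of a smooth surface in a Gaussian kernel metric. The answer is sharp jointly in the accuracy and the spatial kernel width, and it passes from the dimension of the surface to that of the surrounding space as the accuracy increases. We also determine the size of a single compression that remains accurate under every deformation of bounded energy in the Large Deformation Diffeomorphic Metric Mapping (LDDMM) framework. Both sizes are attained by a deterministic algorithm whose cost is linear in the number of triangles. As a consequence, a template can be compressed once, before registration, with a guarantee on the registration objective throughout the optimisation.

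## 1. Introduction

Currents [16] and varifolds [3] turn a surface into a linear functional on a reproducing kernel Hilbert space (RKHS). Surfaces can then be compared without point correspondences, which makes these representations the usual data terms for diffeomorphic registration. A mesh with $n$ triangles gives a sum of $n$ Dirac masses, and a direct evaluation of the metric takes order $n^2$ operations. It is therefore useful to replace this sum by a much shorter one.

Paul, Campbell and Shardlow [12] do so by leverage score sampling and orthogonal projection. For Gaussian kernels they bound the squared error with $m$ atoms by $O(m\exp(-\alpha m^{1/d}))$. In their experiments, registration quality is nearly unchanged when only a few per cent of the atoms are kept.

Two questions remain. The first is how many atoms a surface really needs. The bound above does not use the fact that the data lie on a surface, and it has no matching lower bound.

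The second is whether a compression survives deformation. Registration evaluates the metric on deformed templates, and a small error before deformation need not remain small afterwards. The matching algorithm of [12] moves the full mesh and projects it again at every iteration. Its cost per iteration still grows with $n$, and the approximation theorem does not cover the transported control points.

### 1.1. Contribution

We answer both questions for closed hypersurfaces in $\mathbb R^d$. Let $\sigma$ be the spatial width of the data kernel, $\rho$ the width of the deformation kernel, $\varepsilon$ the accuracy, and $L=\log(1/\varepsilon)$. A *static* compression approximates the given shape. A *uniform* compression approximates all its deformations in an LDDMM ball of fixed radius.

Theorems 5.1 and 5.2 give the optimal size in both problems by a single formula in $(\sigma,\rho,\varepsilon)$. For surfaces in $\mathbb R^3$ it has the following special cases.

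| Regime | Representation | Static | Uniform |
|---|---|---|---|
| $\sigma\to0$, $\varepsilon=\sigma^p$, $\rho$ fixed | both | $L/\sigma^2$ | $L/\sigma^2$ |
| $\sigma\to0$, $\varepsilon=\sigma^p$, $\rho=\sigma$ | both | $L/\sigma^2$ | $L^2/\sigma^2$ |
| $\varepsilon\to0$, widths fixed | currents | $(L/\log L)^3$ | $L^3$ |
| $\varepsilon\to0$, widths fixed | varifolds | $(L/\log L)^5$ | $L^5$ |

Here $p$ is any sufficiently large fixed exponent. The first two rows are sharp for every $C^2$ surface. The last two are upper bounds for every such surface, and one $C^\infty$ surface attains them all.

Thus uniformity costs only a constant factor when the deformation kernel is much wider than the data kernel, and it has an unbounded cost when the widths are equal. Also, at high accuracy the varifold of a smooth two-dimensional surface can behave as a five-dimensional object.

The lower bounds are the main part of the work, and they use two new ingredients. One is a smooth surface that touches a Cantor family of planes, each along a Cantor set. The other is Theorem 5.3, which shows that small deformations reveal frequencies that the data kernel alone suppresses.

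### 1.2. Outline

Section 2 discusses earlier work. Section 3 recalls the shape representations and their deformation, and Section 4 collects three approximation tools. Section 5 presents the algorithm, the main theorems and the application to matching. The proofs are in Section 6, and Section 7 lists open questions.

## 2. Related work

### 2.1. Compression of currents and varifolds

Durrleman et al. [5] compress currents by matching pursuit. Hsieh and Charon [7] quantise varifolds by optimising the atoms. They register the quantised varifolds by push-forward, as we do, and prove $\Gamma$-convergence of the registration functionals. Our uniform problem asks for the optimal quantitative form of that approximation. The Nyström method of [12] is extended to normal cycles in [13], again with static upper bounds.

### 2.2. Kernel quadrature and moment matching

Static compression is a kernel quadrature problem. Positive rules with errors controlled by eigenvalue tails are given by Hayakawa, Oberhauser and Lyons [6]. Neumayer, Schäfer and Ullrich [11] obtain the bound that is optimal over the class of all kernels. These results do not give lower bounds for a particular surface. Gaussian kernel quadrature for full-dimensional measures is studied in [8]. At fixed width, our static upper bound is a standard consequence of Taylor expansion; what is new in that regime is that a smooth surface attains it.

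The closest sharp result is one-dimensional. Ma, Wu and Yang [10] show that, in the worst case, approximating a Gaussian mixture with mixing law on $[-M,M]$ takes order $L/\log(1+\sqrt L/M)$ components, when $1\le M\le\varepsilon^{-c}$. This is our static factor $N_1$ with $M=1/\sigma$. Our upper bound uses local moment matching, as in [9, 10], with different degrees along and across the surface.

Three older ideas enter the lower bounds. Testing a cubature rule on the square of a function that vanishes at its nodes is classical [15]. Diederich and Fornæss [4] constructed a smooth curve in $\mathbb C^2$ that is not pluripolar. Our surface exhibits this phenomenon for points and tangent planes together, quantitatively at every scale. Finally, the generation of high frequencies by repeated interaction of low ones is familiar in geometric control [1].

## 3. Currents and varifolds

Let $d\ge2$, $k=d-1$ and $\mathcal X=\mathbb R^d\times\mathbb S^{d-1}$. A *surface* is a compact embedded $C^2$ hypersurface $S$ without boundary, with outward normal $\mathbf n$. It defines a measure on $\mathcal X$ by
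$$\mu_S(\omega)=\int_S\omega(x,\mathbf n(x))\,dS(x).$$
A mesh defines a discrete measure from the centres, normals and areas of its faces.

### 3.1. Kernel metrics

Let $W$ be the RKHS on $\mathcal X$ with kernel $e^{-|x-x'|^2/2\sigma^2}K_s(\xi,\xi')$, where
$$K_s=\xi\cdot\xi'\quad\text{(currents)},\qquad K_s=e^{-|\xi-\xi'|^2/2\tau^2}\quad\text{(varifolds)}.$$
The angular width $\tau$ is fixed. For currents, $\beta\delta_{(x,\xi)}$ is the Dirac current at $x$ with vector weight $\beta\xi$.

We use two standard facts. First, for varifolds each $\omega\in W$ has an entire extension to $\mathbb C^d\times\mathbb C^d$ with
$$|\omega(z,w)|\le\|\omega\|_W\,e^{|\operatorname{Im}z|^2/\sigma^2}\,e^{|\operatorname{Im}w|^2/\tau^2}.\tag{3.1}$$
For currents the extension is linear in $w$, and the last factor is replaced by $|w|$. Both bounds follow from the reproducing property.

Second, the Fourier formula for the Gaussian norm and the power series of $K_s$ give
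$$\|f(x)\xi^\alpha\|_W^2\le C^{1+|\alpha|}\alpha!\,\sigma^{-d}\int|\hat f(\zeta)|^2e^{\sigma^2|\zeta|^2/2}\,d\zeta.\tag{3.2}$$
For currents, the multi-index $\alpha$ always has $|\alpha|=1$.

### 3.2. Deformations

Put $\bar\omega(x,w)=|w|\,\omega(x,w/|w|)$ for $w\ne0$. An orientation-preserving diffeomorphism acts by
$$\varphi^*\omega(x,\xi)=\bar\omega\big(\varphi(x),\operatorname{cof}D\varphi(x)\,\xi\big),\qquad(\varphi_\#\nu)(\omega)=\nu(\varphi^*\omega),$$
where $\operatorname{cof}J=(\det J)J^{-T}$. Then $\varphi_\#\mu_S=\mu_{\varphi(S)}$, and weighted Dirac masses are mapped to weighted Dirac masses [7].

Let $V$ be the RKHS of vector fields with kernel $\rho^2e^{-|x-x'|^2/2\rho^2}I_d$. The factor $\rho^2$ makes the norm invariant under a change of length unit. For a fixed $R>0$, let $\mathcal G$ be the set of time-one flows $\varphi^v$ of fields with $\int_0^1\|v_t\|_V\,dt\le R$.

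## 4. Approximation tools

The first tool produces the compression.

**Theorem 4.1** (Richter–Tchakaloff; see [2]). *Let $\mu$ be a finite positive measure concentrated on a measurable set $Z$, and let $\Pi$ be a finite-dimensional space of integrable functions. There is a positive measure with at most $\dim\Pi$ atoms, all in $Z$, that agrees with $\mu$ on $\Pi$.*

For discrete $\mu$ this is constructive. Add the atoms one at a time. Whenever their evaluation vectors become linearly dependent, move the weights along the dependence until one weight vanishes.

The other two tools extend a bound from a real set to a complex one. They are classical, and Appendix A gives proofs in the forms we need.

**Lemma 4.2.** *Let $0<\varepsilon\le1$. Suppose $\Psi$ is holomorphic on the polydisc $\{|t_j|<T\}\subset\mathbb C^n$, with $|\Psi|\le1/\varepsilon$ there and $|\Psi|\le\varepsilon$ at its real points. Then*
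$$|\partial_1\cdots\partial_n\Psi(0)|\le(32/T)^n\varepsilon^{3/4}.$$

**Lemma 4.3.** *Let $\delta_1\le1/3$ and $0<\delta_{j+1}\le\delta_j/3$. Put*
$$\mathcal C(\delta)=\Big\{\sum_{j\ge1}\beta_j\delta_j:\beta_j\in\{0,1\}\Big\},\qquad\Gamma(\delta)=\sum_{j\ge1}2^{-j}\log(2/\delta_j).$$
*For $T\ge1$, every polynomial $P$ of degree at most $n$ satisfies*
$$\max_{|z|\le T}|P|\le\big(4Te^{\Gamma(\delta)}\big)^{2n}\max_{\mathcal C(\delta)}|P|.$$

## 5. Main results

Consider $\hat\mu=\sum_{i=1}^m\beta_i\delta_{c_i}$ with arbitrary $c_i\in\mathcal X$ and $\beta_i\in\mathbb R$. It is a *static $\varepsilon$-compression* of $\mu$ if $\|\mu-\hat\mu\|_{W^*}\le\varepsilon$. It is a *uniform $\varepsilon$-compression* if
$$\sup_{\varphi\in\mathcal G}\|\varphi_\#\mu-\varphi_\#\hat\mu\|_{W^*}\le\varepsilon\qquad\text{and}\qquad\sum_i|\beta_i|\le1/\varepsilon.$$
The last condition only excludes cancellation between extremely large weights. In each problem, $m(\mu)$ denotes the smallest possible $m$.

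Throughout we assume
$$0<\sigma,\rho\le1,\qquad0<\varepsilon\le(\sigma\rho/2)^{C_0},\qquad L=\log(1/\varepsilon),\tag{5.1}$$
where $C_0$ is a large constant. In the static problem we set $\rho=1$. Constants $c,C,C_0$ may depend on $d,\tau,R$ and on the surface or regularity bound in question. They do not depend on $\sigma,\rho,\varepsilon$.

Define a spatial scale $h$ and an angular scale $a$ by
$$(h,a)=\begin{cases}(\sigma\sqrt L,\ \sqrt L)&\text{static problem},\\(\min\{\sigma\sqrt L,\rho\},\ 1)&\text{uniform problem}.\end{cases}$$
Set
$$N_1=\frac L{\log(1+h)},\qquad N_2=\frac L{\log(h+1/h)},\qquad N_3=\frac L{\log(a+a/h)},$$
and
$$\Phi=N_1^kN_2\quad\text{(currents)},\qquad\Phi=N_1^kN_2N_3^k\quad\text{(varifolds)}.\tag{5.2}$$
The three factors count degrees of freedom along the surface, across it, and in the normal vector. We show that $\Phi$ is the optimal size.

With $h_*=\min\{h,1\}$ and $N_0=L/\log(2+h)$, the definitions and (5.1) give
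$$N_1\asymp N_0/h_*,\qquad1\le N_2,N_3\le CN_0,\qquad(N_2+N_3)\log(2/h_*)\le CL.\tag{5.3}$$

### 5.1. Algorithm and theoretical guarantees

A positive measure of mass at most $A$ is *$A$-regular at scale $\ell$* if it is concentrated on a set $Z\subset\mathcal X$ with two properties:

- The spatial projection of $Z$ meets at most $A\ell^{-k}$ cubes of the grid of side $\ell$.
- Any two points of $Z$ over the same cube satisfy $|\xi-\xi'|\le A\ell$ and $|\xi\cdot(x-x')|\le A\ell^2$.

For a surface $S$, the measure $\mu_S$ is regular at all scales $\ell\le1$, with $A$ depending only on $S$. The discrete measure of a shape-regular triangulation of $S$ is regular at all such scales above its mesh size.

**Algorithm 1** (local compression).

1. Set $\ell=c_0h_*$ and split $\mu$ over the grid of side $\ell$.
2. In each occupied cube choose $(x_0,\xi_0)\in Z$. Take orthonormal spatial coordinates centred at $x_0$, with last axis $\xi_0$.
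3. Let $\Pi$ be spanned by the constants and the products $P(x)G(\xi)$. Here $P$ has degree below $3N_0$ in each of $x_1,\dots,x_k$ and below $3N_2$ in $x_d$. The polynomial $G$ is linear for currents, and has degree below $3N_3$ in each coordinate for varifolds.
4. Apply Theorem 4.1 in each cube and return the sum of the results.

**Theorem 5.1.** *Fix $A\ge1$. There are constants $c_0,C_0,C$ such that the following holds in either problem under (5.1). If $\mu$ is $A$-regular at scale $c_0h_*$, Algorithm 1 returns an $\varepsilon$-compression with positive weights and at most $C\Phi$ atoms. If $\mu$ has $n$ atoms, the output is supported on a subset of them and is found in $O(nL^{6d})$ arithmetic operations after binning.*

No other choice of points and weights improves this order.

**Theorem 5.2.** *In either problem, under (5.1), the following hold.*

1. *Every surface $S$ satisfies $m(\mu_S)\ge cN_1^k$.*
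2. *For each integer $r\ge2$ there is a $C^r$ surface $S_r$, diffeomorphic to the sphere and independent of $\sigma,\rho,\varepsilon$, with $m(\mu_{S_r})\ge c\Phi$.*
3. *There is a $C^\infty$ surface $S_\infty$ with the same property on every range $h\ge h_0>0$, with constants that also depend on $h_0$.*

The uniform case rests on the next result. The data norm damps a frequency $\zeta$ by $e^{-\sigma^2|\zeta|^2/4}$, which reaches $\varepsilon$ at $|\zeta|\asymp\sqrt L/\sigma$. Deformations detect frequencies up to order $L/\rho$, whatever the value of $\sigma$.

**Theorem 5.3.** *Consider the uniform problem. There are $c_1,C_0>0$, depending only on $d,\tau,R$, such that the following holds under (5.1). Let $\nu$ be a signed measure on $\mathcal X$ of total variation at most $2/\varepsilon$, whose spatial support is covered by at most $\varepsilon^{-1/8}$ balls of radius $\rho$. If $\|\varphi_\#\nu\|_{W^*}\le\varepsilon$ for all $\varphi\in\mathcal G$, then*
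$$\Big|\int e^{i\zeta\cdot x}\xi^\alpha\,d\nu\Big|\le\varepsilon^{1/4}\qquad\text{for }|\zeta|\le c_1L/h,\quad|\alpha|\le c_1N_3.$$

### 5.2. Choice of $m$

Suppose $\varepsilon=\sigma^p$, $\sigma\to0$, and $\rho$ is either fixed or equal to $\sigma$. Then $N_2$ and $N_3$ stay bounded. Theorem 5.1 and the first part of Theorem 5.2 give $m(\mu_S)\asymp(L/h)^k$ for every surface. In this regime varifolds need no more atoms than currents, up to a constant.

Suppose instead that the widths are fixed and $\varepsilon\to0$. All three $N_i$ are of order $L/\log L$ in the static problem and of order $L$ in the uniform problem. Let $D=d$ for currents and $D=2d-1$ for varifolds. The optimal sizes for $S_\infty$ are then $(L/\log L)^D$ and $L^D$, respectively. In particular, a general bound of the form $\exp(-\alpha m^{1/3})$ is impossible for varifolds of smooth surfaces in $\mathbb R^3$.

### 5.3. Application to LDDMM matching

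Given a template measure $\mu_T$, a target measure $\mu_S$ and $\lambda>0$, define
$$E(v)=\int_0^1\|v_t\|_V^2\,dt+\lambda\|\varphi^v_\#\mu_T-\mu_S\|_{W^*}^2.$$
Let $\hat E$ be the same functional for a uniform $\varepsilon$-compression of $\mu_T$ and a static one of $\mu_S$. Evaluating $\hat E$ needs the flow and its Jacobian only at the retained atoms.

**Corollary 5.4.** *Suppose $R\ge\sqrt{E(0)}+2\varepsilon\sqrt\lambda$. Every $v$ with $\hat E(v)\le\hat E(0)$ satisfies*
$$\Big|\sqrt{E(v)}-\sqrt{\hat E(v)}\Big|\le2\varepsilon\sqrt\lambda$$
*and*
$$\sqrt{E(v)}-\inf\sqrt E\le\sqrt{\hat E(v)}-\inf\sqrt{\hat E}+4\varepsilon\sqrt\lambda.$$

This covers every iterate of a descent method for $\hat E$ started at $v=0$.

## 6. Proofs of main results

### 6.1. The upper bound

The scales $h$ and $a$ are the radii on which test functions have controlled holomorphic extensions.

**Lemma 6.1.** *There is $\kappa>0$ with the following property. Let $\|\omega\|_W\le1$ and $(x_0,\xi_0)\in\mathcal X$. Let $\varphi$ be the identity in the static problem and any element of $\mathcal G$ in the uniform problem. Then $\varphi^*\omega$ has a holomorphic extension to*
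$$\{|z-x_0|<\kappa h,\ |w-\xi_0|<\kappa a\}$$
*that is bounded by $Ce^L$. For currents it is linear in $w$.*

*Proof.* The static case follows from (3.1).

For $v\in V$, the reproducing property gives $|v(z)|\le\rho\|v\|_Ve^{|\operatorname{Im}z|^2/\rho^2}$. By Cauchy's estimate, $|Dv|\le C\|v\|_V$ on the tube $|\operatorname{Im}z|<\rho$. Since $v$ is real on $\mathbb R^d$, we also have $|\operatorname{Im}v(z)|\le C\|v\|_V|\operatorname{Im}z|$ there.

By Grönwall's inequality, $\varphi$ extends holomorphically to a tube $|\operatorname{Im}z|<c\rho$, on which
$$|\operatorname{Im}\varphi(z)|\le C|\operatorname{Im}z|,\qquad|D\varphi|+|(D\varphi)^{-1}|\le C.$$
As $h\le\rho$ and $a=1$, Cauchy's estimate shows that $w'=\operatorname{cof}D\varphi(z)w$ lies within $C\kappa$ of the real vector $\operatorname{cof}D\varphi(x_0)\xi_0$. The length of this vector is bounded above and below. For small $\kappa$, the function $\sqrt{w'\cdot w'}$ is therefore holomorphic, with modulus bounded above and below.

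The required extension is $\sqrt{w'\cdot w'}\,\omega(\varphi(z),w'/\sqrt{w'\cdot w'})$. By (3.1) it is bounded by $C\exp(C\kappa^2h^2/\sigma^2)\le Ce^L$. ∎

*Proof of Theorem 5.1.* Fix a cube. Expand the extension from Lemma 6.1 in a Taylor series at $(x_0,\xi_0)$, on the polydisc with radii $\kappa h/\sqrt d$ and $\kappa a/\sqrt d$. On the part of $Z$ over this cube,
$$|x_j|\le\sqrt d\,\ell\quad(j\le k),\qquad|x_d|\le A\ell^2,\qquad|\xi-\xi_0|\le A\ell.$$
For small $c_0$, the ratios of these three bounds to the corresponding radii are at most
$$\frac1{2+h},\qquad\frac1{h+1/h},\qquad\frac1{a+a/h}.$$
Each of these numbers is at most $1/2$. Their powers with exponents $3N_0$, $3N_2$ and $3N_3$, respectively, all equal $e^{-3L}$. Cauchy's estimate on the coefficients therefore shows that $\varphi^*\omega$ is within $Ce^{-2L}$ of an element of $\Pi$ on this part of $Z$.

Over each cube, $\mu$ and $\hat\mu$ are positive, have equal mass and agree on $\Pi$. Summing over cubes gives
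$$|(\mu-\hat\mu)(\varphi^*\omega)|\le CAe^{-2L}\le\varepsilon.$$
Also $\sum\beta_i\le A\le1/\varepsilon$.

Polynomials of degree at most $N$ span a space of dimension $O(N^k)$ on the sphere. So $\dim\Pi\le CN_0^kN_2$ for currents and $\dim\Pi\le CN_0^kN_2N_3^k$ for varifolds. There are at most $A\ell^{-k}$ occupied cubes, and (5.3) gives the bound $C\Phi$. Finally, $\Pi$ is spanned by $O(L^{2d})$ monomials, so each elimination step costs $O(L^{6d})$. ∎

**Remark.** The proof only needs the velocity fields to be holomorphic on $|\operatorname{Im}z|<\rho$, with $\int_0^1\sup|Dv_t|\,dt$ bounded. The upper bound therefore also covers sums of Gaussian kernels of widths at least $\rho$, as used in [12], and affine motions.

*Proof of Corollary 5.4.* The triangle inequality gives $|\sqrt E-\sqrt{\hat E}|\le2\varepsilon\sqrt\lambda$ whenever $\int\|v_t\|_V\,dt\le R$. In particular $\hat E(0)\le R^2$. By Cauchy–Schwarz, the same comparison then holds on both $\{E\le E(0)\}$ and $\{\hat E\le\hat E(0)\}$. The second set gives the first claim. The first set gives $\inf\sqrt{\hat E}\le\inf\sqrt E+2\varepsilon\sqrt\lambda$, and the second claim follows. ∎

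### 6.2. Frequencies detected by deformations

We now prove Theorem 5.3. Rescale positions by $1/\rho$, leaving masses unchanged. The deformation width becomes $1$ and the data width becomes $\varsigma=\sigma/\rho$. Put $s=2\max\{1,\varsigma\}$. In this subsection $\mathcal E$ denotes a quantity $(2/\sigma\rho)^C\varepsilon^{3/8}$, where $C$ may increase from line to line.

For a vector field $v$, define the operator
$$X_v=v\cdot\nabla_x+\big((\operatorname{div}v)w-Dv^Tw\big)\cdot\nabla_w.$$
If $v$ is real with flow $\varphi_t$, then $X_v$ generates the flow $(x,w)\mapsto(\varphi_t(x),\operatorname{cof}D\varphi_t(x)w)$. Put
$$G_\alpha(w)=w^\alpha|w|^{1-|\alpha|},\qquad\omega_{\zeta,\alpha}=e^{i\zeta\cdot x}G_\alpha(w),$$
$$M_n(\zeta,\alpha)=\sup|\nu(X_{v_1}\cdots X_{v_n}\omega_{\zeta,\alpha})|.$$
The supremum is over plane waves $v_j=p_je^{i\eta_j\cdot x}$, with $p_j$ a real unit vector and $\eta_j\in\mathbb R^d$, $|\eta_j|\le4$.

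Our goal is to bound $M_0$. We first bound all $M_n$ for small $|\alpha|$, and then trade derivatives for frequency and angular degree.

**Lemma 6.2.** *For $n\ge0$, $|\alpha|\le3$ and $0<\gamma\le1$,*
$$M_n(\zeta,\alpha)\le\mathcal E\,(C/\gamma)^nn!\,\exp\big(\gamma|\zeta|+\varsigma^2|\zeta|^2\big).\tag{6.1}$$

*Proof.* Plane waves belong to neither $V$ nor $W$, so we localise them. Let $g_s$ be the centred Gaussian probability density with covariance $s^2I_d$. Write
$$v_j=\int g_2(\cdot-y_j)v_j\,dy_j,\qquad\omega_{\zeta,\alpha}=\int g_s(\cdot-y_0)\omega_{\zeta,\alpha}\,dy_0.$$
Let $\tilde v_j$ and $\tilde\omega$ denote real or imaginary parts of the integrands. By multilinearity, $\nu(X_{v_1}\cdots X_{v_n}\omega_{\zeta,\alpha})$ is a combination, with coefficients of modulus one, of $2^{n+1}$ integrals $\int I(y)\,dy_0\cdots dy_n$, where
$$I(y)=\nu(X_{\tilde v_1}\cdots X_{\tilde v_n}\tilde\omega).$$
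Gaussian decay justifies the exchanges of derivatives and integrals. By (3.2) and its analogue for $V$,
$$\|\tilde v_j\|_V\le C,\qquad\|\tilde\omega\|_W\le P:=C(1+\varsigma^{-d/2})\exp\big(\gamma|\zeta|+\varsigma^2|\zeta|^2\big).$$
We estimate $I(y)$ in two ways.

Fix $(x,\xi)\in\mathcal X$. Put $q_0(x)=e^{-c|x-y_0|^2/s^2}$ and $q_j(x)=e^{-c|x-y_j|^2}$ for $j\ge1$. On the complex ball of radius $\gamma/4$ about $(x,\xi)$ we have $|w\cdot w-1|\le9/16$. Hence $\tilde\omega$ extends holomorphically to this ball, with modulus at most $Ce^{\gamma|\zeta|}q_0(x)$. On the same ball, the coefficients of $X_{\tilde v_j}$ are at most $Cq_j(x)$.

Starting from $(x,\xi)$, follow $X_{\tilde v_1},\dots,X_{\tilde v_n}$ in turn for complex times $t_1,\dots,t_n$. Let $H(t;x,\xi)$ be the value of $\tilde\omega$ at the endpoint. For a small constant $c_2$, the path stays in the ball whenever $|t_j|<c_2\gamma/(nq_j(x))$ for all $j$. So $H$ is holomorphic on this polydisc, and
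$$\partial_1\cdots\partial_nH(0;x,\xi)=X_{\tilde v_1}\cdots X_{\tilde v_n}\tilde\omega(x,\xi).$$
Cauchy's estimate and the bound on the total variation of $\nu$ give
$$|I(y)|\le P(Cn/\gamma)^n\varepsilon^{-1}\sup_x\prod_{j=0}^nq_j(x),\tag{6.2}$$
where $x$ ranges over the spatial support of $\nu$.

Next, $\Psi(t)=\int H(t;\cdot)\,d\nu$ is holomorphic and bounded by $P/\varepsilon$ on $\{|t_j|<c_2\gamma/n\}$. For real $t$ it equals $\nu(\varphi^*\tilde\omega)$, where $\varphi$ is a composition of flows of total length at most $Cc_2$. Choose $c_2$ so that $Cc_2\le R$. Then $\varphi\in\mathcal G$, so $|\Psi(t)|\le P\varepsilon$. Lemma 4.2 gives
$$|I(y)|\le P(Cn/\gamma)^n\varepsilon^{3/4}.\tag{6.3}$$
For $n=0$ both estimates are immediate, with $0^0=1$.

Take the geometric mean of (6.2) and (6.3) with weights $1/7$ and $6/7$:
$$|I(y)|\le P(Cn/\gamma)^n\varepsilon^{1/2}\sup_x\prod_{j=0}^nq_j(x)^{1/7}.$$
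When $x$ ranges over one unit ball, the integral of this supremum over $y$ is at most $C^{n+1}s^d$. There are at most $\varepsilon^{-1/8}$ balls, and $n^n\le e^nn!$. This proves (6.1). ∎

*Proof of Theorem 5.3.* Euler's identity $w\cdot\nabla G_\alpha=G_\alpha$ gives
$$X_{pe^{i\eta\cdot x}}\,\omega_{\zeta-\eta,\alpha}=ie^{i\zeta\cdot x}\big[(p\cdot\zeta)G_\alpha-(p\cdot w)\,\eta\cdot\nabla G_\alpha\big].\tag{6.4}$$
The right side is affine in $\eta$. By combining two values of $\eta$, we can isolate either of its terms.

*Step 1: spatial frequency.* Take $p=\zeta/|\zeta|$ and $\eta=t_1p,\ t_2p$, where $0<t_1<t_2\le4$. Eliminating the second term of (6.4) yields
$$M_n(\zeta,\alpha)\le\frac{t_1+t_2}{(t_2-t_1)|\zeta|}\max_{l=1,2}M_{n+1}(\zeta-t_lp,\alpha).\tag{6.5}$$

Let $|\alpha|\le3$. If $|\zeta|\le2/s$, Lemma 6.2 with $\gamma=1$ gives $M_n\le\mathcal EC^nn!$. If $2/s<|\zeta|<2$, use (6.5) with $t_1=|\zeta|$ and $t_2=(1+1/s)|\zeta|$. The prefactor is at most $2s^2$, and both new frequencies have length at most $2/s$. So $M_n\le\mathcal EC^nn!$ for all $|\zeta|<2$.

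Fix these values of $\mathcal E$ and $C\ge1$. For $j=\lfloor|\zeta|\rfloor$ we claim that
$$M_n(\zeta,\alpha)\le\mathcal E\,C^{n+j}3^j\,\frac{(n+j)!}{j!}.$$
This holds for $j\le1$, and the right side increases with $j$. For $j\ge2$ it follows by induction from (6.5) with $t_1=1$ and $t_2=2$, where the prefactor is at most $3/j$. Since $(n+j)!/j!\le2^{n+j}n!$, we obtain
$$M_n(\zeta,\alpha)\le\mathcal E\,C^nn!\,e^{C|\zeta|}\qquad(|\alpha|\le3).\tag{6.6}$$

*Step 2: angular degree.* This step is needed only for varifolds. Take $p=e_j$ in (6.4), and subtract the cases $\eta=e_l$ and $\eta=0$. This isolates $e^{i\zeta\cdot x}w_j\partial_lG_\alpha$, where
$$w_j\partial_lG_\alpha=\alpha_lG_{\alpha+e_j-e_l}-(|\alpha|-1)G_{\alpha+e_j+e_l}.$$
Let $M_n[T,q]$ be the supremum of $M_n(\zeta,\alpha)$ over $|\zeta|\le T$ and $|\alpha|=q$. For $q\ge2$ it follows that
$$M_n[T,q+2]\le2M_n[T,q]+\frac2{q-1}M_{n+1}[T+1,q].$$
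Write $q=q_0+2J$ with $q_0\in\{2,3\}$, and suppose that
$$M_n[T+J,q_0]\le Y\Lambda^nn!\qquad\text{for all }n.\tag{6.7}$$
Induction on $j\le J$, using $q_0+2(j-1)-1\ge j$, gives
$$M_n[T+J-j,q_0+2j]\le Y\Lambda^n(2+2\Lambda)^j\frac{(n+j)!}{j!}.$$
Hence
$$M_0[T,q]\le Y(2+2\Lambda)^J.\tag{6.8}$$
For $q\le3$ we simply take $q_0=q$ and $J=0$.

*Step 3: choice of parameters.* In the rescaled variables we need $T=c_1L\rho/h$ and $J\le c_1N_3\le2c_1L$, where $c_1\le1$.

If $h=\rho$, then (6.6) gives (6.7) with $\Lambda=C$ and $Y=\mathcal Ee^{Cc_1L}$.

If $h=\sigma\sqrt L<\rho$, use (6.1) with $\gamma=h/\rho=\varsigma\sqrt L$. Since $T+J\le3c_1L/\gamma$, this gives (6.7) with $\Lambda=C/h$ and $Y=\mathcal Ee^{Cc_1L}$.

In both cases $(2+2\Lambda)^J\le e^{Cc_1L}$, by (5.3). Thus (6.8) is at most $(2/\sigma\rho)^C\varepsilon^{3/8-Cc_1}$. This is at most $\varepsilon^{1/4}$ when $c_1$ is small and $C_0$ is large. ∎

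### 6.3. A surface that is hard to compress

Let $b=2^{d+1}+2$. For $j\ge1$, let $\mathcal D_j$ consist of the closed $b$-adic subcubes of $[0,1]^k$ of side $b^{-j}$. The position of a cube within its parent is a vector of digits in $\{0,\dots,b-1\}^k$.

Enumerate $\{0,1\}^d$ as $\lambda_0,\dots,\lambda_{2^d-1}$. Give $Q$ the label $\lambda(Q)=\lambda_i$ if the first entry of its digit vector is $2i+1$ or $2i+2$. Give all other cubes the label $0$.

For $Q\in\mathcal D_j$, let $Q^\circ$ be the set of points of $Q$ at distance at least $b^{-2j}$ from $\partial Q$. Choose a smooth function $\psi_Q$, supported in the interior of $Q$ and equal to $1$ near $Q^\circ$, with $\|\psi_Q\|_{C^r}\le C_rb^{2jr}$ for all $r$. Define
$$u(x')=\sum_{j\ge1}\delta_j\sum_{Q\in\mathcal D_j}\psi_Q(x')\,\lambda(Q)\cdot(x',1),\qquad x'\in\mathbb R^k.$$
For finite $r$, take $\delta_j=b^{-3rj}$, so that $u\in C^r$. For $r=\infty$, take $\delta_j=b^{-j^2}$, so that $u\in C^\infty$. To obtain $S_r$, take a large smooth convex body with a flat face and replace part of that face by the graph of $u$.

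Call $Q\in\mathcal D_J$ *good* if $Q\subset(Q')^\circ$ for each ancestor $Q'\in\mathcal D_j$ with $1\le j<J$. The proportion of cubes that are not good is at most
$$\sum_{1\le j<J}2k\max\{b^{-j},b^{j-J}\}\le\frac{4k}{b-1}\le\frac12.$$
Write $\ell=b^{-J}$, let $x'_Q$ be the lowest corner of $Q$, and put $x_Q=(x'_Q,u(x'_Q))$.

Let $\mathcal P$ be the space of polynomials $P(X,p)$ on $\mathbb R^d\times\mathbb R^k$ of degree at most $n_1$ in each of $X_1,\dots,X_k$, at most $n_2$ in $X_d$, and at most $n_3$ in each $p_j$. Let $\|P\|$ be the largest modulus of a coefficient. Finally, set $\Gamma_J=\Gamma((\delta_{J+j})_{j\ge1})$. This is finite and at least $1$, and $\Gamma_J\le CJ$ when $r$ is finite.

The next lemma says that the points and slopes of a $k$-dimensional graph control polynomials in $2k+1$ variables.

**Lemma 6.3.** *For every good $Q\in\mathcal D_J$ and every $P\in\mathcal P$,*
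$$\|P\|\le C^{n_1}e^{C\Gamma_J(n_2+n_3)}\max_{x'\in Q}\Big|P\Big(\frac{(x',u(x'))-x_Q}\ell,\nabla u(x')\Big)\Big|.$$
*If $n_2=n_3=0$, the same holds for any $C^1$ function $u$ and any cube.*

*Proof.* Denote the maximum by $M$. Choose sequences $i_j\in\{0,\dots,2^d-1\}$ and $\beta_j\in\{0,1\}^k$, and set
$$X'=\sum_{j\ge1}b^{-j}\big((1,\dots,1)+2i_je_1+\beta_j\big),\qquad x'=x'_Q+\ell X'.$$
All digits of $X'$ lie between $1$ and $b-2$. For each $j\ge J$, the point $x'$ is therefore at distance at least $b^{-j-1}\ge b^{-2j}$ from the boundary of its cube in $\mathcal D_j$. Since $Q$ is good, every cube containing $x'$ has cutoff equal to $1$ near $x'$. Termwise differentiation gives
$$(p,t):=\big(\nabla u(x'),\ u(x')-x'\cdot\nabla u(x')\big)=\Lambda_Q+\sum_{j\ge1}\delta_{J+j}\lambda_{i_j},$$
where $\Lambda_Q$ is a bounded vector depending only on $Q$.

The tangent plane, with slope $p$ and intercept $t$, does not depend on the $\beta_j$. As the $i_j$ vary, $(p,t)$ fills a translate of $\mathcal C((\delta_{J+j})_j)^d$. For each such plane, as the $\beta_j$ vary, $X'$ fills a bounded translate of $\mathcal C((b^{-j})_j)^k$.

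At all these points, the polynomial
$$\tilde P(X',p,t)=P\Big(X',\ \frac{t+p\cdot(x'_Q+\ell X')-u(x'_Q)}\ell,\ p\Big)$$
is bounded by $M$. Its degree is at most $n_1+n_2$ in each coordinate of $X'$, and at most $n_2+n_3$ in each coordinate of $(p,t)$.

Apply Lemma 4.3 first to the coordinates of $X'$, for each fixed plane. Then apply it to the coordinates of $(p,t)$, for each fixed complex $X'$. On any fixed complex polydisc we obtain
$$|\tilde P|\le C^{n_1}e^{C\Gamma_J(n_2+n_3)}M.$$
A point $(X,p)$ of the unit polydisc corresponds to the bounded value $t=\ell X_d+u(x'_Q)-p\cdot(x'_Q+\ell X')$. So $P$ satisfies the same bound on the unit polydisc, and Cauchy's estimate bounds its coefficients.

If $n_2=n_3=0$, then $P$ depends only on $X'$, which ranges over $[0,1]^k$. Only the first application of Lemma 4.3 is needed. ∎

### 6.4. The lower bounds

*Proof of Theorem 5.2.* Given a compression with too few atoms, we construct a test function that vanishes at every atom but has a large integral over the surface.

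*Step 1: the test space.* For parts 2 and 3, use the graph above and put $\ell_0=1$. For part 1, apply a rigid motion so that $S$ contains a $C^2$ graph over $[0,\ell_0]^k$, with $\ell_0\le1$ a power of $b$. In that case call all subcubes of $[0,\ell_0]^k$ good.

Let $\ell=b^{-J}$ be the largest power of $b$ not exceeding $h_*\ell_0/b$. Then $\ell\asymp h_*$. Choose $C_1$ so that the graph over each cube $Q$ of side $\ell$ lies within $C_1\ell$ of $x_Q$.

If $h\ge1$, let $\mathcal Q$ consist of one good cube of side $\ell$. Otherwise, let it be a maximal family of such cubes whose corners are at least $3C_1\ell$ apart. In both cases $|\mathcal Q|\asymp h_*^{-k}$.

We will choose a large constant $B\ge2$, then a small constant $\theta$, and finally $C_0$. Put
$$s=Bh/\sqrt L,\qquad n_1=\lfloor\theta N_0\rfloor,\qquad n_2=\lfloor\theta N_2\rfloor,\qquad n_3=\lfloor\theta N_3\rfloor.$$
For currents set $n_3=0$ instead. For part 1 set $n_2=n_3=0$. Writing $\xi=(\xi',\xi_d)$, consider
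$$f(x,\xi)=\sum_{Q\in\mathcal Q}e^{-|x-x_Q|^2/2s^2}\,\xi_d^{kn_3}\,P_Q\Big(\frac{x-x_Q}\ell,-\frac{\xi'}{\xi_d}\Big),\tag{6.9}$$
with real $P_Q\in\mathcal P$. This is a polynomial in $\xi$. On the graph, $-\xi'/\xi_d=\nabla u$ and $|\xi_d|\ge c$.

The number of free coefficients is
$$\mathcal N=|\mathcal Q|(n_1+1)^k(n_2+1)(n_3+1)^k.$$
By (5.3), it suffices to prove $m(\mu_S)\ge\mathcal N$. Suppose that an $\varepsilon$-compression $\hat\mu$ has $m<\mathcal N$ atoms. There is a non-zero family $(P_Q)$ for which $f$ vanishes at all of them. Normalise it so that $\max_Q\|P_Q\|=\|P_{Q_0}\|=1$.

*Step 2: growth of $f$.* Write $U\preceq U'$ for $U\le e^{C\theta L}U'$, where $C$ may depend on $B$ but not on $\theta$. When $C_0$ is large in terms of $\theta$, constants and fixed powers of $L,1/\sigma,1/\rho,1/\ell,1/s$ are all $\preceq1$.

The total degree of $P_Q$ in $X$ is at most $n=kn_1+n_2\le C\theta N_0$. The function $(1+t/\ell)^ne^{-t^2/4s^2}$ on $t\ge0$ has its maximum at some $t\le s\sqrt{2n}$. Also $s\sqrt{2n}/\ell\le C(2+h)$ and $N_0\log(2+h)=L$. Therefore
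$$(1+t/\ell)^n\preceq e^{t^2/4s^2}\qquad(t\ge0).$$
Regard the $Q$-th term of (6.9) as a polynomial in $\xi$. At a complex point $x+iy$, each of its coefficients has modulus
$$\preceq\exp\big(-|x-x_Q|^2/4s^2+|y|^2/s^2\big).\tag{6.10}$$
By Cauchy's estimate, $x\mapsto f(x,\mathbf n(x))$ has Lipschitz constant $\preceq1$ on $S$.

*Step 3: the integral over $S$.* The constant in Lemma 6.3 is $\preceq1$. In part 2 this follows from $\Gamma_J\le C\log(2/h_*)$ and (5.3). In part 3 it holds because $J$ is bounded, and in part 1 because $n_2=n_3=0$.

Put $Y=C_1^2\ell^2/2s^2$. By Lemma 6.3, at some point of the graph over $Q_0$ the $Q_0$-th term of $f$ has modulus $\succeq e^{-Y}$.

Every other centre $x_Q$ is at distance at least $2C_1\ell$ from this point. By (6.10), the other terms have total modulus $\preceq e^{-2Y}$. Such terms occur only if $h<1$, and then $Y\ge cL/B^2$. So, for small $\theta$, we have $|f|\succeq e^{-Y}$ at this point.

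The Lipschitz bound extends this estimate to a ball in $S$ of radius $\succeq e^{-Y}$. Since $\ell\le h$, we have $Y\le C_1^2L/2B^2$. Taking $B^2\ge4(k+2)C_1^2$ gives
$$\mu_S(f^2)\succeq e^{-(k+2)Y}\ge e^{-L/8}.$$

By the Weierstrass theorem there is a fixed polynomial vector field $\mathbf w$ with $\mathbf w\cdot\mathbf n\ge1$ on $S$. Put
$$F=f^2\,\mathbf w(x)\cdot\xi,\qquad\nu=\mu_S-\hat\mu.$$
For currents $F$ is linear in $\xi$, as required. Since $F$ vanishes at the atoms,
$$\nu(F)=\mu_S(F)\succeq e^{-L/8}.\tag{6.11}$$

*Step 4: the contradiction.* Write $F=\sum_\alpha F_\alpha(x)\xi^\alpha$, where $|\alpha|=2kn_3+1$. From (6.10) and $s\le B$,
$$\int|F_\alpha(x+iy)|\,dx\preceq e^{3|y|^2/s^2}.$$
Shifting the Fourier contour to $y=-s^2\zeta/6$ gives
$$|\hat F_\alpha(\zeta)|\preceq e^{-s^2|\zeta|^2/12}.\tag{6.12}$$

In the static problem $s=B\sigma\ge2\sigma$. Moreover $N_3\le2L/\log L$, so $C^{|\alpha|}\alpha!\preceq1$. By (3.2) and (6.12), $\|F\|_W\preceq1$. Hence $|\nu(F)|\preceq e^{-L}$.

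In the uniform problem, $\nu$ has total variation at most $2/\varepsilon$. Its spatial support is covered by $m+C\rho^{-d}\le\varepsilon^{-1/8}$ balls of radius $\rho$. Since $N_3\ge C_0$, we have $|\alpha|\le c_1N_3$ for small $\theta$ and large $C_0$. Thus Theorem 5.3 applies.

Express each $F_\alpha$ by Fourier inversion. Use Theorem 5.3 for $|\zeta|\le c_1L/h$, and the total variation bound elsewhere. By (6.12),
$$|\nu(F)|\preceq\varepsilon^{1/4}+\varepsilon^{-1}e^{-c_1^2B^2L/24}\preceq e^{-L/4},$$
provided that $c_1^2B^2\ge48$.

In either problem, comparison with (6.11) gives $e^{L/8}\le e^{C\theta L}$. This is false for small $\theta$, so $m(\mu_S)\ge\mathcal N$. ∎

## 7. Conclusion

Formula (5.2) gives the optimal worst-case size of a compressed current or varifold, both for a fixed surface and uniformly over an LDDMM ball. Local moment matching with positive weights attains this size, and free points or signed weights improve it by at most a constant factor. A uniform compression allows the full template to be discarded before registration, with a controlled change in the objective.

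Several questions remain open. We have treated the radius $R$ and the angular width $\tau$ as fixed, and our upper constant grows exponentially with $R$. The uniform lower bound uses a bound on the total weight, whereas the static one does not. We have not tested Algorithm 1 numerically, and its constants may matter at moderate accuracy. It would also be useful to find the corresponding sizes for space curves and for normal cycles.

## Appendix A. Proofs of the approximation lemmas

*Proof of Lemma 4.2.* We use the two-constants theorem [14] on a half-disc. Suppose $\psi$ is holomorphic on the unit disc, with $|\psi|\le M$ there and $|\psi|\le M'\le M$ on $(-1,1)$. Then
$$|\psi(iy)|\le(M')^{1-\vartheta}M^\vartheta,\qquad\vartheta=\tfrac4\pi\arctan y,\quad0<y<1.$$
Let $t=t'+it''$ with all $|t_j|\le T/32$. Apply this to $\psi(z)=\Psi(t'+16zt'')$ at $z=i/16$, where $\vartheta<1/8$. It gives $|\Psi(t)|\le\varepsilon^{3/4}$. Cauchy's estimate on the smaller polydisc completes the proof. ∎

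*Proof of Lemma 4.3.* The case $n=0$ is trivial. Otherwise choose $M=2^J$ with $n<M\le2n$, and interpolate $P$ at the $M$ points $\sum_{j\le J}\beta_j\delta_j$.

For a given node, $2^{J-j}$ other nodes first differ from it at digit $j$. Each of these is at distance at least $\delta_j/2$. On $|z|\le T$, every Lagrange basis polynomial is therefore bounded by
$$(2T)^M\prod_{j\le J}(2/\delta_j)^{2^{J-j}}\le\big(2Te^{\Gamma(\delta)}\big)^M.$$
Summing over the $M\le2^M$ nodes proves the claim. ∎
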